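# OPTIMAL POLYNOMIAL KERNEL ESTIMATION OF DENSITIES WITH SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimator of degree $k$ averages a function of $k$ of the differences $x-X_i$; degree one gives the usual estimator. We determine the precise asymptotic behavior of the smallest mean integrated squared error (MISE) at every fixed degree, the kernel being allowed to depend on the density. The densities are bounded, positive everywhere and subject to smoothness and tail conditions. They have finitely many singularities, which make the characteristic function behave like $t^{-\rho/2}$ times a trigonometric sum, $\rho\ge2$. The minimum MISE is asymptotic to $C_kn^{-1+\rho^{-k}}$. Thus the successive optimal rates at a jump are $n^{-1/2},n^{-3/4},n^{-7/8},\ldots$. The constant $C_k$ is given by an operator recursion and is elementary when there is one singularity. If $k\ge2$ and there are two jumps of unequal absolute size, estimators that use only the observations near $x$ have asymptotic efficiency zero.

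*Key words and phrases:* Kernel density estimation, mean integrated squared error, optimal kernel, U-statistic, low-degree polynomial, discontinuous density.

## 1. Introduction and theorem statements

Let $X_1,\ldots,X_n$ be independent with density $f$ and characteristic function $\phi$. A *kernel estimator of degree $k$* is

$$\hat f_n(x)=\binom nk^{-1}\sum_{i_1<\cdots<i_k}\kappa(x-X_{i_1},\ldots,x-X_{i_k}).\tag{1.1}$$

The kernel $\kappa$ is real and symmetric in its arguments. We require only that the summands have finite integrated second moment, that is,

$$\int\kappa(y)^2F(y)\,dy<\infty,\qquad F(y)=\int\prod_{i=1}^kf(x-y_i)\,dx .$$

The class contains all estimators of lower degree. It also contains every polynomial of degree $k$, without constant term, in ordinary kernel estimates with bounded integrable kernels and arbitrary bandwidths. Our subject is

$$J_{n,k}=\inf_\kappa\mathrm{MISE}(\hat f_n),\qquad \mathrm{MISE}(\hat f_n)=E\int(\hat f_n-f)^2 .$$

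Watson and Leadbetter (1963) found the optimal kernel of degree one. They showed that $J_{n,1}$ has order $n^{-1+1/\rho}$ when $|\phi(t)|^2$ decreases like $t^{-\rho}$. Cline (1990) obtained the constant for densities with several singularities, whose characteristic functions oscillate. He showed that rescaling a fixed kernel then loses a constant factor $\lambda$. In particular, no choice of kernel improves the rate $n^{-1/2}$ at a jump (see also van Eeden (1985)). Later work on this optimum has mostly concerned choosing an ordinary kernel from the data (Rigollet (2006), Efromovich (2008), Bernacchia and Pigolotti (2011), Thornton (2026)).

A better rate at a singularity of unknown location requires a nonlinear method, such as wavelet thresholding (Donoho *et al.* (1996)) or, in regression, median filtering at two scales (Arias-Castro and Donoho (2009)). We ask exactly how much is gained by each additional degree of nonlinearity. Optimization over polynomials of a given degree has precedents in the polynomial Pitman estimators of location (Kagan *et al.* (1973)) and in high-dimensional problems (Schramm and Wein (2022), Sohn and Wein (2025)). We know of no earlier determination of even the order of $J_{n,2}$ at a singular density.

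Write $\Delta_hf(x)=f(x+h)-f(x)$.

**DEFINITION 1.** Let $\rho\ge2$. A density $f$ belongs to $\mathscr G_\rho$ if the following hold.

(i) There are a finite nonempty set $\mathscr D$ and nonzero complex numbers $g(a)$ such that

$$\lim_{t\to\infty}\big(t^{\rho/2}\phi(t)-\chi(t)\big)=0,\qquad\chi(t)=\sum_{a\in\mathscr D}g(a)e^{ita}.$$

(ii) $f$ is bounded, right continuous with left limits, continuous off $\mathscr D$, and bounded away from zero on compact sets. For some $c_0>0$, $f(x+h)f(x-h)\ge c_0f(x)^2$ for all $x$ and $|h|\le1$.

(iii) There are an integer $M>\rho/2$ and a number $R_0$ such that, for each integer $m\ge M$, as $h\downarrow0$,

$$\int|\Delta_h^mf|=O(h^{\rho/2}),\qquad\int_{|x|>R_0}(\Delta_h^mf)^2/f=o(h^\rho).$$

Condition (i) is Cline's, with algebraic damping and finitely many singularities. Jumps correspond to $\rho=2$ and corners to $\rho=4$. Conditions (ii) and (iii) are not needed at degree one. At degree two, positivity cannot be omitted (Section 2.2).

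The limiting constant requires some notation. Let $\Gamma$ be the additive group generated by $\mathscr D$. For $z=(z_0,\ldots,z_j)\in\Gamma^{j+1}$ put

$$d(z)=(z_0-z_1,\ldots,z_0-z_j),\qquad f_j^+(z)=\prod_{i=1}^jf(z_i),\qquad f_j^-(z)=\prod_{i=1}^jf(z_i-).$$

Let $\mathscr H_j=\ell^2(\Gamma^{j+1})$, and let $P_j$ be multiplication by $(f_j^-/f_j^+)^{1/2}$. Define $G:\mathscr H_j\to\mathscr H_{j-1}$ and $T:\mathscr H_{k-1}\to\mathscr H_{k-1}$ by

$$(Gv)(z)=\sum_{a\in\mathscr D}\frac{g(a)}{f(a)^{1/2}}\,v(z,a),\qquad (Tv)(z)=\sum_{a\in\mathscr D}g(a)\left[\frac{f^+_{k-1}(z)}{F(d(z,a))}\right]^{1/2}v(d(z,a)).$$

These operators are bounded. Set $I_\rho=(2\pi)^{-1}\int(1+|s|^\rho)^{-1}ds=1/(\rho\sin(\pi/\rho))$. Starting from $B_{k-1}=TT^*$, define for $j=k-1,\ldots,1$

$$B_{j-1}=G\Lambda_jG^*,\qquad\Lambda_j=\begin{cases}I_\rho\operatorname{Re}(B_j^{1/\rho}),&\rho>2,\\[2pt] B_j^{1/2}:\big(P_j^{-1}(P_jB_jP_j)^{1/2}P_j^{-1}\big),&\rho=2.\end{cases}\tag{1.2}$$

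The real part is taken entry by entry. The symbol $A:A'$ denotes the parallel sum $(A^{-1}+A'^{-1})^{-1}$ of positive operators (Anderson and Trapp (1975)). Negative powers are understood as quadratic forms with values in $[0,\infty]$.

**THEOREM 1.1.** *Suppose $f\in\mathscr G_\rho$ and $k\ge1$ is fixed. Then*

$$\lim_{n\to\infty}n^{1-\rho^{-k}}J_{n,k}=C_k,\qquad C_k=I_\rho\,\langle B_0^{1/\rho-1}g,g\rangle,$$

*where $g$ is extended by zero to $\Gamma$. Moreover, $0<C_k<\infty$.*

Thus a kernel of degree $k$ has, at a density of index $\rho$, the rate that an ordinary kernel has at index $\rho^k$.

When $k=1$, the map $v\mapsto\sum_zv(z)e^{itz}$ turns $B_0$ into multiplication by $|\chi|^2$. Then $C_1$ is $I_\rho$ times the mean value of $|\chi|^{2/\rho}$, in agreement with Proposition 1.1 of Cline (1990). When there is one singularity, the operators reduce to numbers for every $k$.

**COROLLARY 1.1.** *Suppose $f\in\mathscr G_\rho$ and $\mathscr D=\{0\}$, and let $c=|g(0)|^2$. If $\rho>2$, then*

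$$J_{n,k}\sim\frac{f(0)}n\left[\frac{ncI_\rho^\rho}{f(0)}\left(\int\frac{f^k}{f(0)^k}\right)^{\rho-1}\right]^{\rho^{-k}}.$$

*If $\rho=2$, then $c=(f(0)-f(0-))^2$ and*

$$J_{n,k}\sim\frac1{2n}\left(nc\int f^k\right)^{2^{-k}}\prod_{j=1}^{k-1}\left(f(0)^{j/2}+f(0-)^{j/2}\right)^{2^{-j}}.$$

With several singularities, an efficient kernel uses the observations near one of them to estimate $f$ near another. At degree one this improves only the constant. At higher degrees it can be necessary for the rate. Call $\kappa$ *$\delta$-local* if its value does not change when a coordinate $y_i$ moves within $\{|y_i|>\delta\}$.

**COROLLARY 1.2.** *Suppose $f\in\mathscr G_\rho$, $k\ge2$, and $\delta$ is less than the smallest distance between points of $\mathscr D$. Assume that $\gamma=g(a')/g(a)$ is real and $\gamma^{k-1}\ne1$ for some $a,a'\in\mathscr D$. Then every sequence of $\delta$-local kernels of degree $k$ satisfies $\mathrm{MISE}(\hat f_n)/J_{n,k}\to\infty$.*

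The assumption on $g$ holds whenever $f$ has two jumps of unequal absolute size.

As at degree one, the optimal kernel depends on $f$. Its rate, however, can be attained without knowing the location of $f$ or its smoother part.

**PROPOSITION 1.1.** *Suppose $f\in\mathscr G_\rho$, $k\ge1$, $\rho'\ge\rho$ and $H<\infty$. There is a sequence of kernels of degree $k$ whose MISE is*

$$O\big(n^{-1+\rho^{-k}}+n^{-1+1/\rho'}\big)$$

*uniformly over all densities bounded by $H$ whose characteristic functions $\phi^*$ satisfy, for some $\theta$ and all $t\neq0$,*

$$|\phi^*(t)-e^{it\theta}\phi(t)|\le H|t|^{-\rho'/2}.$$

Section 2 discusses the rate and gives examples. Section 3 contains the lemmas. The main ones are a product rule for differences and a smoothness bound valid for every kernel. Section 4 proves the statements above.

## 2. Comments and examples

### 2.1 Rate of convergence

The following heuristic explains the exponent. Suppose a statistic of degree $k-1$ acts as the indicator of an interval of length $h'$ around a singularity. Multiply it by the high-frequency part of an ordinary estimate with bandwidth $h$. The integrated variance falls from $1/(nh)$ to $h'/(nh)$, while the squared bias remains $h^{\rho-1}$. These balance at $h^\rho=h'/n$. Starting from $h'=1$ and repeating $k$ times gives $n^{-1+\rho^{-k}}$.

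The efficient kernels constructed below accordingly have $k$ bandwidths, each of a different order. Most of the work lies in showing that no other kernel does better.

For a density in $\mathscr G_2$, no quadratic kernel attains the familiar rate $n^{-4/5}$, while a cubic kernel exceeds it. No fixed degree attains $n^{-1}$.

### 2.2 Examples

The Laplace density $e^{-|x|}/2$ belongs to $\mathscr G_4$, with $c=1$. Corollary 1.1 gives

$$J_{n,k}\sim\frac1{2n}\left(\frac n{4k^3}\right)^{4^{-k}}.$$

Finite mixtures of Laplace densities also belong to $\mathscr G_4$. A proper mixture of a normal density and a histogram density belongs to $\mathscr G_2$. A proper mixture of a normal density and a gamma density of shape $\nu\ge1$ belongs to $\mathscr G_{2\nu}$.

The uniform density on $[0,1]$ shows why positivity is assumed. For $1\le|t|\le n$, estimate $\phi(t)$ by the U-statistic based on

$$c_te^{itX_1}1\{X_2-X_1>1-1/|t|\},$$

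with $c_t$ chosen to make it unbiased. Then $|c_t|=O(|t|)$. The displayed variable has second moment $O(1)$, and its conditional expectation given either observation has second moment $O(1/|t|)$. The U-statistic therefore has variance $O((n|t|)^{-1}+n^{-2})$. Use the empirical characteristic function for $|t|<1$ and zero for $|t|>n$. Fourier inversion gives an estimator of the form (1.1), and shows that $J_{n,2}=O(n^{-1}\log n)$.

### 2.3 Estimators that are not equivariant

The lower bound extends to kernels $\kappa_x$ that vary with $x$, by the averaging argument of Hunt and Stein. Let $\mathscr R_u(\kappa)$ be the mean squared error of (1.1) at the point $u$. If the MISE is at most $R$ at every translate of $f$, then $\int\mathscr R_{x-\theta}(\kappa_x)dx\le R$ for all $\theta$. By convexity, the average $\bar\kappa_N$ of $\kappa_x$ over $|x|\le N^2$ satisfies

$$\int_{-N}^N\mathscr R_u(\bar\kappa_N)\,du\le(1+1/N)R .$$

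For fixed $n$, $\mathscr R_u(\kappa)+f(u)^2$ dominates a multiple of $E\kappa(u-X_1,\ldots,u-X_k)^2$. A subsequence of $\bar\kappa_N$ therefore converges weakly, and the limit has MISE at most $R$. Hence $J_{n,k}$ is the minimax risk, over the translates of $f$, among all square integrable U-statistic estimators of degree $k$.

We do not treat degrees that grow with $n$. Nor do we treat the unbounded densities, slowly varying factors and infinite sets $\mathscr D$ that Cline allows at degree one.

## 3. Preliminary results

Throughout, $f\in\mathscr G_\rho$ and $k$ are fixed and $n$ is large. Constants $C$ do not depend on $n$ or on the kernel. We write $\tilde u(s)=\int e^{isx}u(x)dx$ and $(k)_j=k!/(k-j)!$.

Define bandwidths by $\ell_k=1$ and $\ell_j^\rho=\ell_{j+1}/n$. Then

$$\ell_{j+1}/\ell_j=n\ell_j^{\rho-1}=n^{\rho^{j-k}},\qquad r_n:=\ell_0^{\rho-1}=n^{-1+\rho^{-k}}.\tag{3.1}$$

For $0\le j\le k$ and $y\in\mathbb R^j$ let

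$$q_j(x;y)=E\kappa(y,x-X_{j+1},\ldots,x-X_k),\qquad A_j=\iint q_j(x;y)^2\prod_{i\le j}f(x-y_i)\,dy\,dx .$$

The variance formula of Hoeffding (1948) gives

$$\mathrm{MISE}=\|q_0-f\|_2^2+\sum_{j=1}^kp_{n,j}(A_j-A_0),\qquad p_{n,j}=\frac{\binom kj\binom{n-k}{k-j}}{\binom nk}\sim\frac{(k)_j^2}{j!\,n^j}.\tag{3.2}$$

When the MISE is bounded, so is $A_0$, and its contribution is $O(1/n)=o(r_n)$. Since $A_j\le A_k=\int\kappa^2F$, the MISE is continuous on $L^2(F)$.

Let $\sigma_a(s)=g(a)s^{-\rho/2}$ for $s>0$ and $\sigma_a(-s)=\overline{\sigma_a(s)}$, with $\sigma_a=0$ for $a\notin\mathscr D$. By Definition 1(i), as $h\downarrow0$,

$$h^{-\rho/2}\phi(s/h)-\sum_a\sigma_a(s)e^{isa/h}\to0\qquad(s\ne0),\tag{3.3}$$

and the left side is bounded by $C|s|^{-\rho/2}$. For $m\ge M$, let $D_{a,m}\in L^2$ have transform $(e^{-is}-1)^m\sigma_a(s)$. Plancherel's theorem and dominated convergence give the first of the relations

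$$\Big\|\Delta_h^mf-h^{\rho/2-1}\sum_aD_{a,m}\Big(\frac{\cdot-a}h\Big)\Big\|_2^2=o(h^{\rho-1}),\qquad\|\Delta_h^mf\|_\infty\le Ch^{\rho/2-1}.\tag{3.4}$$

The second follows by Fourier inversion if $\rho>2$, and from the boundedness of $f$ if $\rho=2$. If $\rho>2$, then $f$ is continuous. If $\rho=2$, comparison of (3.4) with the one-sided limits of $f$ shows that $g(a)=i(f(a)-f(a-))$.

The first lemma provides for the low frequencies. Its device, multiplying Fourier coefficients whose frequencies have a prescribed sum, is familiar from bispectral methods (e.g., Perry *et al.* (2019)).

**LEMMA 3.1.** *There is a $t_0$ such that, for $t_0\le|t|\le1/\ell_0$, there is a bounded function $K_t$ on $\mathbb R^k$ with*

$$K_t(x_1+\theta,\ldots,x_k+\theta)=e^{it\theta}K_t(x_1,\ldots,x_k)$$

*whose U-statistic has mean $\phi(t)$ and variance at most $C((n|t|)^{-1}+\ell_0^\rho)$.*

PROOF. For $k=1$ take $e^{itx}$. Let $k\ge2$ and $t>0$; negative $t$ are handled by conjugation.

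The measure of $\{|\chi|\le\delta\}$ in a unit interval tends to zero with $\delta$, uniformly in the interval. Otherwise, translates of $\chi$ would converge to a nonzero exponential sum vanishing on a set of positive measure.

Put $\tau_1=t$, $\tau_{k+1}=1$ and $\tau_i=\min(1/\ell_{i-1},t/(4k))$ for $2\le i\le k$. Draw $t_2,\ldots,t_k$ independently, with $t_i$ uniform on $[\tau_i,2\tau_i]$. Let $t_1=t-t_2-\cdots-t_k\in[t/2,t]$. For small $\delta$ and large $t_0$, the event that $|\phi(t_i)|\ge\delta t_i^{-\rho/2}$ for all $i$ has probability at least $1/2$. Let $\pi_t$ be the law of $(t_1,\ldots,t_k)$ given this event, and set

$$K_t(x)=\phi(t)\int\prod_{i=1}^k\frac{e^{it_ix_i}}{\phi(t_i)}\,d\pi_t .\tag{3.5}$$

The mean and the translation property are immediate. The variance of the U-statistic is at most $C\sum_An^{-|A|}E|K_{t,A}|^2$. Here $A$ ranges over the nonempty subsets of $\{1,\ldots,k\}$, and $K_{t,A}$ is the conditional expectation given $(X_i)_{i\in A}$.

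Let $m$ be the least positive integer outside $A$. If $m\le k$, the vector $(t_i)_{i\in A}$ has a density bounded by $Ct/(\tau_m\prod_{i\in A}\tau_i)$. If $m=k+1$, the same bound holds for the density of $(t_2,\ldots,t_k)$, and $|K_t|$ is a function of the differences $x_i-x_1$. In either case, Plancherel's theorem and the boundedness of $f$ give

$$n^{-|A|}E|K_{t,A}|^2\le Ct^{-\rho}\frac t{\tau_m}\prod_{i\in A}\frac{\tau_i^{\rho-1}}n .$$

By (3.1), $\tau_i^{\rho-1}/n\le\ell_{i-1}/\ell_i\le1$. If $\tau_m\ge t/(4k)$, we keep one factor of the product and obtain the bound $C/(nt)$. Otherwise $m\ge2$ and $\tau_m=1/\ell_{m-1}$. Keeping the factors with $i<m$ gives

$$\frac Cn\,\ell_{m-1}\prod_{i=2}^{m-1}\frac{\ell_{i-1}}{\ell_i}=\frac{C\ell_1}n=C\ell_0^\rho.\qquad\square$$

By the translation property, the inverse Fourier transform of these statistics over a symmetric range of frequencies has the form (1.1).

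We turn to lower bounds. The usual product rule for $\Delta_h^Lq_j$ produces products of first differences of $f$, and these are too large when $\rho$ is large. The next identity avoids them.

**LEMMA 3.2.** *Let $L=M^k$ and $Z=Z_1\cdots Z_k$. There are real symmetric polynomials $\Pi_l$, without constant terms, such that*

$$(Z-1)^L=\sum_{l=0}^{L-1}Z^l\,\Pi_l\big((Z_1-1)^M,\ldots,(Z_k-1)^M\big).$$

PROOF. Consider $\prod_\omega\big(Y-\prod_i(1+\omega_ia_i)\big)$, where $\omega$ ranges over all $k$-tuples of $M$-th roots of unity. This polynomial is real, symmetric in the $a_i$, and monic of degree $L$ in $Y$. It is unchanged when one $a_i$ is multiplied by an $M$-th root of unity, so it is a polynomial in $Y$ and the $a_i^M$. It equals $(Y-1)^L$ when all $a_i=0$. Finally, it vanishes when $a_i=Z_i-1$ and $Y=Z$. $\square$

Setting some of the variables equal to one gives the identity for fewer variables. In particular, if $\Pi_l(a^M,0,\ldots,0)=\sum_{m\ge M}c_{lm}a^m$, then

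$$\sum_{l,m}c_{lm}Z^l(Z-1)^m=(Z-1)^L.\tag{3.6}$$

Let $\Omega_j(R)=\{(x,y)\in\mathbb R^{1+j}:|x-y_i|\le R\text{ for all }i\}$, and let $\delta_m=1_{[-R_0,R_0]}\Delta_h^mf$.

**LEMMA 3.3.** *Let $\kappa$ be continuous with compact support, and put $V=\sum_{j=1}^kn^{-j}A_j$. Fix $R$.*

(i) *For $1\le j\le k$, $|\xi|\le1$ and any $x_0$,*

$$\int\sup_{x:(x,y)\in\Omega_j(R)}q_j(x;y)^2\,dy\le Cn^jV/\ell_j,$$

$$\int_{y:(x_0,y)\in\Omega_j(R)}|q_j(x_0+\ell_j\xi;y)-q_j(x_0;y)|^2dy\le C|\xi|^{1/2}n^jV/\ell_j .$$

(ii) *For $0\le j<k$ and $h=\ell_j$, with differences taken in $x$,*

$$\Delta_h^Lq_j(x;y)=(k-j)\sum_{l,m}c_{lm}\int q_{j+1}(x+lh;y,y')\,\delta_m(x+lh-y')\,dy'$$

*up to a remainder whose squared norm in $L^2(\Omega_j(R))$ is $o(n^jV)$.*

PROOF. Since $f$ is bounded below on compact sets, $\iint_{\Omega_j(R)}q_j^2\le CA_j$. For $j=k$, the function $q_k=\kappa$ does not depend on $x$. Also, if $(x,y)\in\Omega_k(R)$, then $[x-1,x+1]\times\{y\}\subset\Omega_k(R+1)$. This proves (i) for $j=k$.

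Now let $j<k$, and assume (i) for all larger indices and all $R$. Let $h=\theta\ell_j$ with $0<\theta\le1$. Apply Lemma 3.2 to

$$q_j(x;y)=\int\kappa(y,y')\prod_{i=1}^{k-j}f(x-y_i')\,dy',$$

letting $Z_i$ shift the argument of the $i$-th factor by $h$. It follows that $\Delta_h^Lq_j$ is a fixed linear combination of terms

$$\int q_{j+\nu}(x';y,y')\prod_{i=1}^\nu\Delta_h^{m_i}f(x'-y_i')\,dy',\tag{3.7}$$

where $x'=x+lh$, $0\le l<L$, $\nu\ge1$ and $m_i\ge M$. Split each difference into $\delta_{m_i}$ and its part outside $[-R_0,R_0]$.

Suppose first that every factor is $\delta_{m_i}$. By the Cauchy–Schwarz inequality, the square of (3.7) is at most

$$Ch^{\nu\rho/2}\int q_{j+\nu}(x';y,y')^2\prod_i|\delta_{m_i}(x'-y_i')|\,dy'.$$

The arguments of $q_{j+\nu}$ lie in $\Omega_{j+\nu}(R')$ for a fixed $R'$. Replace $q_{j+\nu}^2$ by its supremum over $x'$ in that set and integrate over $x$. By Definition 1(iii) and (3.4), the integral of the product is at most $Ch^{\rho/2+(\nu-1)(\rho/2-1)}$. The induction hypothesis now bounds the squared $L^2(\Omega_j(R))$ norm of the term by

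$$Ch^{\nu(\rho-1)+1}\frac{n^{j+\nu}V}{\ell_{j+\nu}}\le C\theta^\rho n^jV\,\frac{(\ell_{j+1}/\ell_j)^\nu}{\ell_{j+\nu}/\ell_j}.\tag{3.8}$$

By (3.1), the last fraction is $1$ if $\nu=1$ and tends to zero if $\nu\ge2$.

Suppose instead that at least one factor is an outer part. Apply the Cauchy–Schwarz inequality with weight $\prod_if(x'-y_i')$. We have $\int\delta_m^2/f\le Ch^{\rho-1}$, while the corresponding integral for an outer part is $o(h^\rho)$. The squared norm of the term is thus $o(h^{\nu(\rho-1)+1})A_{j+\nu}$. As $\ell_{j+\nu}\le1$, this is of smaller order than (3.8).

Taking $\theta=1$ proves (ii). For general $\theta$ we have shown that

$$\iint_{\Omega_j(R)}|\Delta^L_{\theta\ell_j}q_j|^2\le C\theta^\rho n^jV.\tag{3.9}$$

On an interval, $H^{3/4}=B^{3/4}_{2,2}$ embeds in $C^{1/4}$ and may be normed by $L$-th differences (DeVore and Lorentz (1993), Chapters 2 and 6). That is, for continuous $u$,

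$$u(0)^2+\sup_{0<|\xi|\le1}\frac{|u(\xi)-u(0)|^2}{|\xi|^{1/2}}\le C\int_{-1}^1u^2+C\int_0^1\theta^{-5/2}\int_{-1}^1|\Delta_\theta^Lu|^2\,d\xi\,d\theta .$$

For $j\ge1$, apply this to $u(\xi)=q_j(x_0+\ell_j\xi;y)$, where $(x_0,y)\in\Omega_j(R)$. Enlarge the range of integration to the whole section of $\Omega_j(R+1)$ at $y$, so that the bound does not depend on $x_0$. Integrate over $y$ and use (3.9). Since $\rho\ge2$, the integral over $\theta$ converges, and (i) follows. $\square$

We next describe the limiting problem. A *profile* is a real function $b(d;\eta)$ on $\Gamma^k\times\mathbb R^k$ with

$$Q_k=\sum_dF(d)\int b(d;\eta)^2d\eta<\infty.$$

Put $u_k(z;\eta)=b(d(z);\eta)$. For $j=k-1,\ldots,1$, $z\in\Gamma^{j+1}$ and $\eta\in\mathbb R^j$, define $w_j(z,\xi;\eta)$ and $u_j(z;\eta)$ by

$$\tilde w_j(z,s;\eta)=\sum_a\sigma_a(s)\,\tilde u_{j+1}(z,a;\eta,s),\qquad u_j(z;\eta)=w_j(z,0;\eta).\tag{3.10}$$

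Each transform is taken in the variable marked by $s$. Finally, for $z_0\in\Gamma$, define $e(z_0,\xi)$ by

$$\tilde e(z_0,s)=\sum_a\sigma_a(s)\,\tilde u_1(z_0,a;s)-\sigma_{z_0}(s).\tag{3.11}$$

Set

$$Q_0=\sum_{z_0}\int e^2\,d\xi,\qquad Q_j=\sum_z\iint f_j^{\operatorname{sgn}\xi}(z)\,w_j^2\,d\xi\,d\eta\quad(1\le j<k),\qquad Q(b)=\sum_{j=0}^kQ_j .$$

If some $Q_j$ is infinite, the recursion stops and $Q(b)=\infty$.

To see that the definition makes sense, note that Definition 1(ii) gives, for $z\in\Gamma^{k+1}$,

$$F(d(z))\ge\int_0^1\Big[\prod_{i=1}^kf(z_i+x)+\prod_{i=1}^kf(z_i-x)\Big]dx\ge2c_0^{k/2}f_k^+(z).$$

Since $z\mapsto d(z,a)$ is a bijection of $\Gamma^k$ for each $a$, this shows that $T$ is bounded. The weights $f_j^+$ and $f_j^-$ are comparable. Proceeding downward, if $Q_j,\ldots,Q_k$ are finite, then $w_j$ belongs to $H^{\rho/2}$ as a function of $\xi$ with values in the $L^2$ space weighted by $f_j^+$. Its value $u_j$ at zero is therefore defined and belongs to that weighted space.

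**LEMMA 3.4.** $\inf_bQ(b)=I_\rho\langle B_0^{1/\rho-1}g,g\rangle$.

PROOF. We may allow complex profiles, since taking real parts does not increase $Q$. For a bounded positive operator $\Lambda$, write $[v]_\Lambda=\langle\Lambda^{-1}v,v\rangle\in[0,\infty]$. For any bounded operator $S$ between Hilbert spaces,

$$\min\{\|y\|^2:Sy=v\}=[v]_{SS^*}.\tag{3.12}$$

Put $U_j=(f_j^+)^{1/2}u_j$ and $W_j=(f_j^+)^{1/2}w_j$, regarded as functions with values in $\mathscr H_j$. For $s>0$, (3.10) reads $\tilde W_j=s^{-\rho/2}G\tilde U_{j+1}$. When $j=k-1$, the right side is $s^{-\rho/2}T(F^{1/2}\tilde b)$. For $s<0$ the operators are conjugated.

We claim that, for $1\le j<k$, the minimum of $Q_j+\cdots+Q_k$ for given $U_j$ is $\int[U_j]_{\Lambda_j}d\eta$. Use the claim for $j+1$, or the definition of $Q_k$ if $j=k-1$. By (3.12) and Plancherel's theorem, the minimum of $Q_{j+1}+\cdots+Q_k$ for given $W_j$ is

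$$\frac1{2\pi}\iint|s|^\rho[\tilde W_j]_{B_j(s)}\,ds\,d\eta,$$

where $B_j(s)=B_j$ for $s>0$ and $B_j(s)=\bar B_j$ for $s<0$. It remains to add $Q_j$ and minimize, for each $\eta$, subject to $W_j(0)=U_j$.

If $\rho>2$, then $f_j^+=f_j^-$. The total integrand is $[\tilde W_j]_{\Lambda(s)}$, where $\Lambda(s)=B_j(s)(B_j(s)+|s|^\rho)^{-1}$. Apply (3.12) to $Sy=(2\pi)^{-1}\int\Lambda(s)^{1/2}y(s)ds$ on $L^2(ds/2\pi)$. The claim follows, because

$$SS^*=\frac1{2\pi}\int\Lambda(s)\,ds=I_\rho\operatorname{Re}(B_j^{1/\rho}).$$

If $\rho=2$, then $g$ is purely imaginary and $B_j$ is real. We must minimize

$$\int_0^\infty\big(\|W_j\|^2+[W_j']_{B_j}\big)d\xi+\int_{-\infty}^0\big(\|P_jW_j\|^2+[W_j']_{B_j}\big)d\xi .$$

By even reflection and the preceding calculation, the first integral has minimum $[U_j]_{B_j^{1/2}}$. Applying the same result to $P_jW_j$ shows that the second has minimum $[P_jU_j]_{(P_jB_jP_j)^{1/2}}$. Their sum is $[U_j]_{\Lambda_j}$, and the claim is proved.

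At the last step, (3.11) and (3.12) give

$$\inf_bQ(b)=\frac1\pi\int_0^\infty\min_v\big\{s^{-\rho}\|v-g\|^2+[v]_{B_0}\big\}ds=\frac1\pi\int_0^\infty\langle(s^\rho+B_0)^{-1}g,g\rangle\,ds .$$

The spectral theorem completes the proof. $\square$

Call a profile *simple* if it is a finite sum of terms $1\{d=d^0\}\prod_ib_i(\eta_i)$ with $\tilde b_i\in C_c^\infty(\mathbb R\setminus\{0\})$. Define $Q^\varepsilon$ as $Q$, except that the last term of (3.11) is replaced by $\sigma_{z_0}(s)1\{|s|>\varepsilon\}$.

**LEMMA 3.5.** *For each $\varepsilon>0$, the infimum of $Q^\varepsilon$ over simple profiles is at most $\inf_bQ(b)$.*

PROOF. Let $Q(b)<\infty$. Restrict the spectrum of $b$ in $\eta_1$ to $\varepsilon<|s|<R_1$. This does not increase $Q_1,\ldots,Q_k$, and the resulting value of $Q^\varepsilon$ is at most $Q(b)+CR_1^{1-\rho}$.

Suppose the spectra in $\eta_1,\ldots,\eta_j$ have been restricted to compact sets avoiding zero, with $j<k$. Restrict the spectrum in $\eta_{j+1}$ to $1/R\le|s|\le R$ and let $R\to\infty$. Then $Q_j,\ldots,Q_k$ converge to their previous values, and $w_j$ converges in the weighted $H^{\rho/2}$ norm. Hence $u_j$ converges in the weighted $L^2$ norm. The remaining quantities depend continuously on $u_j$, since the $\sigma_a$ are bounded on the spectra already fixed. The restriction can thus be made at an arbitrarily small cost.

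After $k$ steps, the spectrum lies in a compact subset of $(\mathbb R\setminus\{0\})^k$. On profiles with spectrum in a slightly larger such set, $Q^\varepsilon$ is continuous for the norm $Q_k^{1/2}$. Approximation by simple profiles finishes the proof. $\square$

## 4. Principal results

We prove Proposition 1.1 first, because it shows that the limit in the theorem is finite.

PROOF OF PROPOSITION 1.1. Let $t_*=n^{1/\rho'}$. Estimate $\phi^*(t)$ by the empirical characteristic function for $|t|\le t_*$, by the statistic of Lemma 3.1 for $t_*<|t|\le1/\ell_0$, and by zero elsewhere. By equivariance we may take $\theta=0$. The first range contributes $O(t_*/n)$ to the MISE and the last contributes $O(r_n)$.

In the middle range the estimate is unbiased if $k=1$. If $k\ge2$, every frequency in (3.5) is at least $t_*/(4k)$ in absolute value. Therefore

$$|\phi^*(t_i)/\phi(t_i)-1|\le Ct_*^{(\rho-\rho')/2}\le C .$$

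The variance calculation of Lemma 3.1 acquires only bounded factors, so the integrated variance is $O(n^{-1}\log n+r_n)$. The bias at $t$ is at most $C|t|^{-\rho/2}t_*^{(\rho-\rho')/2}$. Its square integrates to $O(t_*^{1-\rho'})=O(t_*/n)$. $\square$

The proof of the theorem follows the usual plan for variational limits (Dal Maso (1993)). Weak limits give the lower bound, and a construction gives the upper bound. We use the normalizing constants

$$N_j=\ell_0^{\rho/2-1}\prod_{i<j}\ell_i^{-\rho/2},\qquad\text{for which}\qquad N_j^2\,\ell_0\ell_1\cdots\ell_j=n^jr_n.\tag{4.1}$$

For $z\in\Gamma^{j+1}$ and $0\le j\le k$, put

$$w_j^n(z,\xi;\eta)=\frac{(k)_j}{N_j}\,q_j\big(z_0+\ell_j\xi;\ d(z)+(\ell_0\eta_1,\ldots,\ell_{j-1}\eta_j)\big),\qquad u_j^n(z;\eta)=w_j^n(z,0;\eta).$$

Note that $u_k^n$ is a rescaling of the kernel itself and depends on $z$ only through $d(z)$.

**LEMMA 4.1.** *Suppose a sequence of kernels has $\mathrm{MISE}/r_n\to c_*<\infty$ along a subsequence. Then, along a further subsequence, $u_k^n(z;\cdot)$ converges weakly in $L^2_{\rm loc}$ to $b(d(z);\cdot)$ for every $z$, where $b$ is a profile with $Q(b)\le c_*$.*

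PROOF. Approximating each kernel sufficiently closely in $L^2(F)$, we may assume it is continuous with compact support. By (3.2), $V=O(r_n)$. Let

$$e^n(z_0,\xi)=N_0^{-1}(q_0-f)(z_0+\ell_0\xi).$$

By (4.1), each $e^n(z_0,\cdot)$ is bounded in $L^2$, and for $1\le j<k$ each $w_j^n(z,\cdot\,;\cdot)$ is bounded in $L^2_{\rm loc}$. By Lemma 3.3(i), for $j\ge1$ each $u_j^n(z;\cdot)$ is bounded in $L^2$ on the expanding sets $\{|\ell_{i-1}\eta_i|\le R,\ i\le j\}$. Since $\Gamma$ is countable, we may suppose that all these functions have local weak limits $e$, $w_j$ and $u_j$. Then $u_j(z;\cdot)\in L^2$. Define $b$ by $b(d(z);\cdot)=u_k(z;\cdot)$.

We first show that the quantities $Q_j$ formed from these limits sum to at most $c_*$. Fix $1\le j<k$ and finitely many $z$. Restrict $|\xi|$ and each $|\eta_i|$ to $[1/R,R]$. Each $z$ determines a region of points $(x,y)$, and permuting the coordinates of $y$ gives $j!$ regions. All these regions are disjoint for large $n$, because the bandwidths have different orders.

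By symmetry, the $j!$ regions contribute equally to $A_j$. On the unpermuted region,

$$\prod_{i\le j}f(x-y_i)=\prod_{i\le j}f(z_i+\ell_j\xi-\ell_{i-1}\eta_i)\to f_j^{\operatorname{sgn}\xi}(z)$$

uniformly. Use (4.1) and weak lower semicontinuity, and then exhaust the ranges of $z$, $\xi$ and $\eta$. This gives $\liminf p_{n,j}A_j/r_n\ge Q_j$.

For $j=k$, the same argument applies to $A_k=\int\kappa^2F$, with regions indexed by $d$, since $F$ is continuous. Likewise $\liminf\|q_0-f\|_2^2/r_n\ge Q_0$. By (3.2), $\sum_jQ_j\le c_*$.

It remains to verify (3.10) and (3.11). Fix $0\le j<k$ and $z$, let $h=\ell_j$, and keep $(\xi,\eta)$ in a compact set. In Lemma 3.3(ii), $y'$ may then be restricted to a fixed large bounded interval. We make two replacements in that formula.

First, replace $q_{j+1}(x+lh;\cdot)$ by $q_{j+1}(z_0;\cdot)$. Here $|x+lh-z_0|\le Ch$, the range of $x$ has length $O(h)$, and $\|\delta_m\|_2^2\le Ch^{\rho-1}$. By the Cauchy–Schwarz inequality and Lemma 3.3(i), the squared $L^2$ norm of the error is at most

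$$Ch\cdot h^{\rho-1}\cdot(h/\ell_{j+1})^{1/2}\,n^{j+1}r_n/\ell_{j+1}=o(n^jr_n).$$

Second, replace $\delta_m$ by the approximation to $\Delta_h^mf$ in (3.4). The two differ by $o(h^{\rho-1})$ in squared $L^2$ norm. The first bound of Lemma 3.3(i) shows that this error is also $o(n^jr_n)$.

In the term belonging to $a\in\mathscr D$, substitute $y'=z_0-a+h\zeta$. By (3.6), $\sum_{l,m}c_{lm}D_{a,m}(\cdot+l)=D_{a,L}$. Using (4.1), we obtain

$$\Delta_1^Lw_j^n(z,\xi;\eta)=\sum_a\int u_{j+1}^n(z,a;\eta,\zeta)\,D_{a,L}(\xi-\zeta)\,d\zeta+o(1)\tag{4.2}$$

in $L^2_{\rm loc}$. The integrals are over intervals expanding to $\mathbb R$, on which $u_{j+1}^n$ is bounded in $L^2$. Since $D_{a,L}\in L^2$, we may pass to the weak limit.

For $j\ge1$, take Fourier transforms in $\xi$ and divide by $(e^{-is}-1)^L$. This is legitimate because $w_j(z,\cdot\,;\cdot)\in L^2$. It gives the first equation of (3.10), and so $w_j$ is continuous in $\xi$ with values in $L^2(d\eta)$. The second bound of Lemma 3.3(i) passes to the limit in the form

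$$\int_{-\epsilon}^\epsilon\|w_j(z,\xi;\cdot)-u_j(z;\cdot)\|_2^2\,d\xi\le C\epsilon^{3/2}.$$

Hence $u_j(z;\cdot)=w_j(z,0;\cdot)$.

For $j=0$, (3.4) shows that $\Delta_1^L(w_0^n-e^n)\to D_{z_0,L}$ in $L^2_{\rm loc}$. Thus (4.2) yields (3.11) in the same way. $\square$

PROOF OF THEOREM 1.1. Lemmas 4.1 and 3.4 give $\liminf J_{n,k}/r_n\ge C_k$. Proposition 1.1, with $\rho'=\rho^k$, then shows that $C_k<\infty$. Since $B_0$ is bounded and $g\ne0$, we also have $C_k>0$.

For the upper bound, fix $\varepsilon\in(0,1)$ and a simple profile $b$. Let $f^\varepsilon$ have transform $\phi(t)1\{|t|\le\varepsilon/\ell_0\}$. Lemma 3.1, with the empirical characteristic function used for $|t|<t_0$, provides an unbiased estimator of $f^\varepsilon$ of degree $k$. Its integrated variance is at most $(C\varepsilon+o(1))r_n$.

We estimate $f-f^\varepsilon$ by (1.1), taking $\kappa$ to be the average, over permutations of $y$, of

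$$K(y)=N_k\sum_db\Big(d;\frac{y_1-d_1}{\ell_0},\ldots,\frac{y_k-d_k}{\ell_{k-1}}\Big).$$

For $A\subset\{1,\ldots,k\}$, let $K_A(x;y_A)$ be the integral of $K$ against $\prod_{i\notin A}f(x-y_i)\,dy_i$. Then $(k)_jq_j$ is the sum of the $K_A$ over all $A$ of size $j$ and all $j!$ orderings of their arguments.

Consider one term $1\{d=d^0\}\prod_ib_i(\eta_i)$ of $b$. Let $S_ab_i$ have transform $\sigma_a\tilde b_i$. By (3.3),

$$\mu_i(x):=\int\ell_{i-1}^{-\rho/2}\,b_i\Big(\frac{y-d_i^0}{\ell_{i-1}}\Big)f(x-y)\,dy=\sum_a(S_ab_i)\Big(\frac{x-d_i^0-a}{\ell_{i-1}}\Big)+\epsilon_i(x),\tag{4.3}$$

where $\|\epsilon_i\|_\infty\to0$ and $\|\epsilon_i\|_2^2=o(\ell_{i-1})$. The corresponding term of $K_A$ is

$$N_0\prod_{i\notin A}\mu_i(x)\prod_{i\in A}\ell_{i-1}^{-\rho/2}\,b_i\Big(\frac{y_i-d_i^0}{\ell_{i-1}}\Big).$$

Let $|A|=j<k$, and let $m$ be the least index outside $A$. Bound $\mu_m$ in $L^2$ and the other $\mu_i$ uniformly. By (3.1),

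$$n^{-j}\|K_A\|_2^2\le CN_0^2\,\ell_{m-1}\prod_{i\in A}\frac{\ell_{i-1}}{\ell_i}=Cr_n\prod_{i\in A,\ i>m}\frac{\ell_{i-1}}{\ell_i}.$$

This is $o(r_n)$ unless $A=\{1,\ldots,j\}$.

For that set, $\mu_{j+1}$ concentrates at scale $\ell_j$ around finitely many points $z_0\in\Gamma$. At $x=z_0+\ell_j\xi$, each $\mu_i$ with $i>j+1$ converges boundedly to $(S_{z_0-d_i^0}b_i)(0)$. These are the factors produced by (3.10). Summing over the terms of $b$, we find that $K_{\{1,\ldots,j\}}$ equals the finite sum

$$N_j\sum_zw_j\Big(z,\frac{x-z_0}{\ell_j};\ \frac{y_1-d_1(z)}{\ell_0},\ldots,\frac{y_j-d_j(z)}{\ell_{j-1}}\Big),\tag{4.4}$$

up to an error of squared $L^2$ norm $o(n^jr_n)$. Here $w_0$ is defined by the first equation of (3.10).

Apart from arbitrarily small $L^2$ tails, the terms of (4.4) and their permutations are carried by the disjoint regions used in Lemma 4.1. Since $f$ is bounded, it follows that $p_{n,j}A_j/r_n\to Q_j$ for $1\le j<k$. The same holds for $j=k$, because $F$ is bounded and continuous. Finally, (3.3) and (4.4) with $j=0$ show that $\|q_0-(f-f^\varepsilon)\|_2^2/r_n$ converges to the first term of $Q^\varepsilon(b)$.

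Thus the second estimator has risk $(Q^\varepsilon(b)+o(1))r_n$ for $f-f^\varepsilon$. Adding the two estimators gives

$$\limsup_{n\to\infty}J_{n,k}/r_n\le\big(Q^\varepsilon(b)^{1/2}+(C\varepsilon)^{1/2}\big)^2,$$

with $C$ independent of $b$ and $\varepsilon$. Apply Lemmas 3.5 and 3.4, and let $\varepsilon\downarrow0$. $\square$

PROOF OF COROLLARY 1.1. Here $\Gamma=\{0\}$. Write $B_j=cf(0)^j/v_{j+1}$. Then $v_k=\int f^k$ and $C_k=I_\rho c^{1/\rho}v_1^{1-1/\rho}$. The recursion (1.2) becomes

$$v_j=I_\rho^{-1}f(0)^{j(1-1/\rho)}(v_{j+1}/c)^{1/\rho}\qquad(\rho>2),$$

$$v_j=\big(f(0)^{j/2}+f(0-)^{j/2}\big)(v_{j+1}/c)^{1/2}\qquad(\rho=2).$$

Iteration gives the two formulas. $\square$

PROOF OF COROLLARY 1.2. If the conclusion fails, Lemma 4.1 yields a profile with $Q(b)<\infty$. Suppose $|d_i|>\delta$ for some $i$. By locality, $b(d;\eta)$ does not depend on $\eta_i$. Being square integrable, it vanishes. Hence, for $z\in\mathscr D^{k+1}$, we have $u_k(z;\cdot)=0$ unless all coordinates of $z$ are equal, in which case $u_k(z;\cdot)=b(0;\cdot)$.

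Since $\gamma$ is real, $\sigma_{a'}=\gamma\sigma_a$. By (3.10), $u_1$ vanishes at pairs of distinct points of $\mathscr D$, and $u_1(a',a';\cdot)=\gamma^{k-1}u_1(a,a;\cdot)$. Now (3.11) gives

$$\tilde e(a',s)-\gamma^k\tilde e(a,s)=(\gamma^k-\gamma)\,\sigma_a(s).$$

The left side is square integrable. The right side is not square integrable near zero, which is a contradiction. $\square$
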